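# The exact threshold for first-order equilibria in general sum games with joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player games with continuous concave payoffs. Each player's compact convex set of positive strategies is restricted by a joint chance constraint with independent normal rows, at a probability level in $(1/2,1)$. We determine the levels that guarantee a first-order equilibrium, that is, a profile satisfying every player's Fritz John conditions (the KKT conditions under a constraint qualification). The threshold is $p^3$, where $p$ is given by a scalar equation. It is about $0.5111$ for non-negative means and covariances with strategy sets whose logarithmic image is convex, and about $0.7475$ for centred rows. At each level in $(1/2,p^3)$ we construct a two-player game with bi-affine payoffs and no first-order equilibrium, hence no local Nash equilibrium. The reason is topological: a feasible set can have a $d$-dimensional hole exactly when the level is below $p^{d+2}$.

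**Keywords:** Chance-constrained game; Multivariate normal distribution; Quasi-Nash equilibrium; Morse theory

## 1. Introduction

Since the work of Nash [10], most existence proofs for equilibria have relied on convex strategy sets. A joint chance constraint with a random matrix can destroy this convexity. Henrion and Strugarek [6] showed that, for independent normal rows, convexity returns at high probability levels. Their bound depends on the data and is at least $F(\sqrt3)\approx0.958$, where $F$ is the standard normal distribution function. Sharper and more general bounds are due to Minoux and Zorgati [9], Laguel et al. [7], and Zhang and Lisser [18]. The last two papers note that a gap remains between the levels at which convexity is guaranteed and those at which it is observed. Connectedness of chance-constrained sets was studied in [5].

Peng, Singh and Lisser [13] proved two existence theorems for games with such constraints. The first uses the bound of [6]. The second assumes non-negative means and covariances, non-increasing payoffs, and strategy sets with convex logarithmic image. It gives a Nash equilibrium at all levels from $F(1)\approx0.84$ upwards. Existence results based on reformulations were later obtained for mixture distributions [14] and dependent elliptical rows [11].

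Without convexity, the natural relaxation is to ask that every player's first-order conditions hold. This leads to the quasi-Nash equilibrium of Pang and Scutari [12]. Its existence is a topological matter, because variational inequalities on nonconvex sets are governed by the Euler characteristic [2,16]. To use this fact one must know the topology of the feasible sets at levels where they are not convex.

In this paper we find how far the levels in both theorems of [13] can be lowered before even the first-order conditions become unsolvable. Each setting has an explicit constant $p$, and for levels in $(1/2,1)$ we prove the following.

* A feasible set can have non-zero reduced rational cohomology in degree $d$ if and only if the level is below $p^{d+2}$.
* A first-order equilibrium exists if every player's level is at least $p^3$. This covers a range in which feasible sets can be disconnected, so that no convex reformulation is possible.
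* If a single player's level is below $p^3$, there may be no first-order equilibrium. The examples have two players, three variables each, and bi-affine payoffs that decrease in the player's own variables. Non-existence persists under small perturbations.

Under the hypotheses of the second theorem of [13], the threshold is $p^3\approx0.5111$. Our positive result concerns first-order equilibria, which need not be Nash equilibria. Our negative result excludes both. The obstruction requires a general sum: we show that two-player zero-sum games with a $C^2$ payoff have first-order equilibria at all feasible levels.

Section 2 describes the game and the constant $p$. Section 3 proves the existence results, and Section 4 constructs the matching examples. An inequality for the normal distribution is proved in the Appendix.

## 2. The model

Let $I=\{1,\dots,n\}$. Player $i$ has a compact convex set $X^i\subset\mathbb R^{m_i}_{++}$, a vector $b^i\in\mathbb R^{K_i}$, and a random $K_i\times m_i$ matrix $A^i$. The rows $A^i_k\sim\mathcal N(\mu^i_k,\Sigma^i_k)$ are independent, and each $\Sigma^i_k$ is positive definite. Put

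$$P_i(x^i)=\mathbb P\{A^ix^i\le b^i\}=\prod_{k=1}^{K_i}F\left(\frac{b^i_k-(\mu^i_k)^Tx^i}{\|(\Sigma^i_k)^{1/2}x^i\|}\right).$$

The feasible set at level $\alpha_i$ is $S^i_{\alpha_i}=\{x^i\in X^i\mid P_i(x^i)\ge\alpha_i\}$. We always assume that it is non-empty. We write $X=\prod_iX^i$, $X^{-i}=\prod_{j\neq i}X^j$, and $\mathbf 1$ for a vector of ones.

**Assumption 2.1.** Each payoff $u_i:\prod_j\mathbb R^{m_j}_{++}\to\mathbb R$ is continuous, and $u_i(\cdot,x^{-i})$ is concave for every $x^{-i}\in X^{-i}$.

Let $\partial_iu_i$ denote the superdifferential in $x^i$, and $N_C$ the normal cone of a convex set $C$.

**Definition 2.2.** A profile $x\in\prod_iS^i_{\alpha_i}$ is a *first-order equilibrium* if for each $i$ there are $g^i\in\partial_iu_i(x)$ and $a_i,\nu_i\ge0$, not both zero, such that

$$a_ig^i+\nu_i\nabla P_i(x^i)\in N_{X^i}(x^i),\qquad \nu_i\,(P_i(x^i)-\alpha_i)=0.\tag{2.1}$$

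The level $\alpha_i$ is *regular* if no $x^i\in X^i$ satisfies both $P_i(x^i)=\alpha_i$ and $\nabla P_i(x^i)\in N_{X^i}(x^i)$.

These are the Fritz John conditions, so every Nash equilibrium and every local Nash equilibrium satisfies them. At regular levels we may take $a_i=1$, which gives a quasi-Nash equilibrium. Concavity and Taylor's formula then bound the gain from any feasible deviation by a constant times its squared length.

If $X^i$ is semialgebraic, almost every level is regular. Indeed, $X^i$ is a finite union of smooth manifolds, an irregular level is a critical value of $P_i$ on one of them, and Sard's theorem applies.

We treat the two settings of [13] together. In each we define numbers $\gamma,\delta$ and a change of variables $x=T(y)$.

* **Case (A$_\delta$), $\delta\ge0$.** We have $\|(\Sigma^i_k)^{-1/2}\mu^i_k\|\le\delta$ for all $k$. Here $\gamma=2$ and $T(y)=y$.
* **Case (B).** All entries of $\mu^i_k$ and $\Sigma^i_k$ are non-negative, and the componentwise logarithm of $X^i$ is convex. Here $\gamma=1$, $\delta=0$ and $T(y)=e^y$.

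Every player falls under (A$_\delta$) for some $\delta$. In both cases $Y^i=T^{-1}(X^i)$ is compact and convex. Since $T$ is a diffeomorphism, $N_{Y^i}(y)=DT(y)^TN_{X^i}(T(y))$. Hence (2.1) has the same form in the variables $y$.

For $t\ge0$ define

$$w(t)=-\log F(t),\qquad \lambda(t)=F'(t)/F(t),\qquad \eta(t)=t+\lambda(t).$$

Then $w'=-\lambda$, $\lambda'=-\lambda\eta$ and $\eta'=1-\lambda\eta$. The last expression is the variance of a standard normal variable conditioned to be at most $t$, so $0<\eta'<1$. There is therefore a unique $t_0>\delta$ with

$$(t_0-\delta)\,\eta(t_0)=\gamma.\tag{2.2}$$

We set $p=F(t_0)$ and $w_0=w(t_0)=-\log p$. The rounded values below are not used in the proofs.

| Case | $t_0$ | $p$ | $p^2$ | $p^3$ |
|---|---|---|---|---|
| (B) | 0.840 | 0.7995 | 0.6392 | 0.5111 |
| (A$_0$) | 1.326 | 0.9076 | 0.8237 | 0.7475 |
| (A$_1$) | 1.981 | 0.9762 | 0.9530 | 0.9303 |
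| (A$_2$) | 2.730 | 0.9968 | 0.9937 | 0.9905 |

## 3. Existence of first-order equilibrium

Until Theorem 3.6 we consider one player and omit the index $i$. For $t>\delta$ let

$$c(t)=\frac1{\lambda(t)}\left(\eta(t)-\frac{\gamma}{t-\delta}\right).$$

This function has the sign of $t-t_0$. It plays the role of the convexity index in Debreu and Koopmans' theory of additively decomposed quasiconvex functions [3]. The following lemma is proved in the Appendix.

**Lemma 3.1.** *Let $t_1,\dots,t_K>0$ satisfy $\sum_kw(t_k)\le2w_0$. Then every $t_k$ exceeds $\delta$, and $\sum_kc(t_k)\xi_k^2\ge0$ whenever $\sum_k\xi_k=0$.*

We next bound the curvature contributed by one row with parameters $\mu,\Sigma$. For any $b\in\mathbb R$, write

$$x=T(y),\qquad\sigma=\|\Sigma^{1/2}x\|,\qquad t=(b-\mu^Tx)/\sigma,\qquad\omega=w(t).$$

Dots denote derivatives along the line $y+sv$ at $s=0$. The *radial vector* is $x$ in Case (A$_\delta$) and $\mathbf 1$ in Case (B).

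**Lemma 3.2.** *Suppose that $t>0$.*

1. *If $\dot\omega=0$, then $\ddot\omega\ge0$.*
2. *If $t>\delta$, then $\ddot\omega\ge c(t)\dot\omega^2$.*
3. *If $t>\delta$ and $v$ is the radial vector, then $\dot\omega>0$.*

*The inequalities in 1 and 2 are strict unless $v$ is a multiple of the radial vector.*

**Proof.** We have $\dot\omega=-\lambda\dot t$ and $\ddot\omega=\lambda\eta\dot t^2-\lambda\ddot t$. Put $\ell=\dot\sigma/\sigma$. Differentiating $t\sigma+\mu^Tx=b$ twice gives

$$-\ddot t=2\ell\dot t+t\ddot\sigma/\sigma+\mu^T\ddot x/\sigma.\tag{3.1}$$

For 1 and 2 it suffices to find $\beta\ge0$, positive unless $v$ is a multiple of the radial vector, such that

$$-\ddot t\ge t\beta\ \text{ if }\dot t=0,\qquad -\ddot t\ge-\frac{\gamma\dot t^2}{t-\delta}+(t-\delta)\beta\ \text{ if }t>\delta.\tag{3.2}$$

*Case (B).* Let $\beta$ be the second derivative of $\log\sigma$. It is half the variance of $v_j+v_l$ under the probability weights $\Sigma_{jl}x_jx_l/\sigma^2$. The diagonal weights are positive, so $\beta>0$ unless $v$ is a multiple of $\mathbf 1$. Since $\ddot\sigma/\sigma=\ell^2+\beta$ and $\mu^T\ddot x\ge0$, we get $-\ddot t\ge2\ell\dot t+t\ell^2+t\beta$. Completing the square in $\ell$ gives (3.2).

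*Case (A$_\delta$).* Let $\hat x=\Sigma^{1/2}x/\sigma$, a unit vector. Decompose orthogonally

$$\Sigma^{1/2}v/\sigma=\ell\hat x+v_\perp,\qquad\Sigma^{-1/2}\mu=\mu_0\hat x+\mu_\perp.$$

Put $\beta=\|v_\perp\|^2=\ddot\sigma/\sigma$ and $\zeta=\mu_\perp^Tv_\perp$. Then

$$\dot t=-(t+\mu_0)\ell-\zeta,\qquad -\ddot t=2\ell\dot t+t\beta,\qquad \zeta^2\le(\delta^2-\mu_0^2)\beta\le2(\delta+\mu_0)\,\delta\beta.$$

The first part of (3.2) follows. If $t>\delta$, put $D=t+\mu_0\ge t-\delta>0$. Eliminating $\ell$ gives

$$-\ddot t+\frac{2\dot t^2}{t-\delta}-(t-\delta)\beta=\frac{2(\delta+\mu_0)\dot t^2}{(t-\delta)D}-\frac{2\zeta\dot t}{D}+\delta\beta\ \ge\ 2(\delta+\mu_0)\frac{\dot t^2}{D^2}-2\zeta\frac{\dot t}{D}+\delta\beta.$$

The right side is non-negative by the bound on $\zeta^2$. This proves (3.2).

Finally, $\dot t=-b/\sigma$ along the radial vector. In both cases $b=t\sigma+\mu^Tx\ge(t-\delta)\sigma$, which gives 3. $\square$

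We now combine the rows. For $\tau\in\mathbb R$ let

$$W(y,\tau)=-\log\mathbb P\{A\,T(y)\le b+\tau\mathbf 1\}.$$

This function is smooth, satisfies $W_\tau<0$, and decreases from $\infty$ to $0$ in $\tau$. Thus $W(y,G(y))=-\log\alpha$ defines a smooth function $G$ on $T^{-1}(\mathbb R^m_{++})$. It is the $\alpha$-quantile of the largest constraint violation, and

$$Z:=T^{-1}(S_\alpha)=\{y\in Y\mid G(y)\le0\}.$$

**Lemma 3.3.** *Let $q\ge0$ be an integer, and let $\alpha\in(1/2,1)$ satisfy $\alpha\ge p^{q+2}$. At every $y$, the Hessian $\nabla^2G(y)$ is positive definite on a subspace of codimension at most $q$ in $\ker dG(y)$.*

**Proof.** Fix $y$ and $\tau=G(y)$. Define $t_k,\omega_k$ as above for row $k$, with right-hand side $b_k+\tau$. Since $F(t_k)\ge\alpha>1/2$, every $t_k$ is positive. Also $\sum_k\omega_k=-\log\alpha\le(q+2)w_0$. By implicit differentiation, $v\in\ker dG(y)$ if and only if $\sum_k\dot\omega_k=0$, and for such $v$,

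$$|W_\tau|\,v^T\nabla^2G(y)v=\sum_k\ddot\omega_k.$$

If fewer than $q$ rows have $\omega_k>w_0$, let $J_0$ consist of all of them. Otherwise let $J_0$ consist of exactly $q$ of them. Let $J_1$ be the set of remaining rows. Then either $t_k\ge t_0$ for all $k\in J_1$, or $\sum_{k\in J_1}\omega_k\le2w_0$. In both situations $t_k>\delta$ on $J_1$. Define

$$V=\{v\in\ker dG(y)\mid\dot\omega_k=0\text{ for all }k\in J_0\}.$$

For $v\in V$ we have $\sum_{k\in J_1}\dot\omega_k=0$. Lemmas 3.1 and 3.2 give

$$\sum_k\ddot\omega_k\ge\sum_{k\in J_1}c(t_k)\dot\omega_k^2\ge0,$$

and the first inequality is strict unless $v$ is a multiple of the radial vector.

If $J_1\ne\emptyset$, the radial vector is not in $V$ by Lemma 3.2(3), and we are done. If $J_1=\emptyset$, then $K\le q$ and $V$ has codimension at most $K-1$ in $\ker dG(y)$. We then intersect $V$ with the hyperplane orthogonal to the radial vector. $\square$

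The set $Z$ may be singular, so we approximate it by smooth domains. The following construction works for any $\alpha\in(0,1)$, any $L>0$, and any open neighbourhood $\Omega$ of $Y$ in the domain of $G$. Put $h=e^{LG}-1$. Take a smooth convex function $\theta$ that vanishes on $(-\infty,0]$ and is positive elsewhere, and set

$$\rho(y)=\int_{\|v\|=1}\theta\Big(v^Ty-\max_{y'\in Y}v^Ty'\Big)\,dv.$$

The function $\rho$ is smooth, convex and non-negative, and it vanishes exactly on $Y$. For small $\rho_0>0$, the convex open set $U=\{\rho<\rho_0\}$ has compact closure in $\Omega$. On $U$ define

$$\Lambda=\frac{\rho}{\rho_0-\rho},\qquad H_j=h+j\Lambda\quad(j=1,2,\dots).$$

Here $\Lambda$ is convex, and $H_j$ has compact sublevel sets. By Sard's theorem we can choose a regular value $\varepsilon_j>0$ of each $H_j$ so that $\varepsilon_j\downarrow0$. The sets

$$M_j=\{y\in U\mid H_j(y)\le\varepsilon_j\}\tag{3.3}$$

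are compact manifolds with boundary. They decrease, and their intersection is $Z$.

The next step follows the Morse-theoretic argument of Andreotti and Frankel [1]. See [4] for its use with partially convex domains.

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, $L$ and $\Omega$ can be chosen so that the reduced rational homology of every $M_j$ vanishes in all degrees $d\ge q$. Consequently, the reduced rational Čech cohomology of $S_\alpha$ vanishes in these degrees.*

**Proof.** Fix $y\in Y$, and let $V$ be the subspace given by Lemma 3.3. The space $V+\mathbb R\nabla G(y)$ has codimension at most $q$ in $\mathbb R^m$. A Schur complement shows that $\nabla^2G+L\nabla G\nabla G^T$ is positive definite on this space for large $L$. This remains true at nearby points and for all larger $L$. By compactness, we can choose $L$ and $\Omega$ so that

$$\nabla^2h=Le^{LG}\big(\nabla^2G+L\nabla G\nabla G^T\big)$$

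has at most $q$ negative eigenvalues throughout $\Omega$. Since $\Lambda$ is convex, the same holds for $\nabla^2H_j$ on $U$.

Add a small generic linear function to $H_j$. The result is a Morse function with the same Hessian and with compact sublevel sets. Since $\varepsilon_j$ is a regular value of $H_j$, the new sublevel set $M'$ at $\varepsilon_j$ is diffeomorphic to $M_j$. By [8, §3], each higher regular sublevel set is obtained from $M'$, up to homotopy, by attaching cells of dimension at most $q$. These sets exhaust $U$, so the homology of the pair $(U,M')$ vanishes in degree $d+1$ for all $d\ge q$. As $U$ is contractible, the exact sequence of the pair gives the first claim.

The second claim follows from the continuity of Čech cohomology under decreasing intersections of compact sets. $\square$

**Lemma 3.5.** *In the construction (3.3), let $y_j\in M_j$ and $g_j=\nu_j\nabla H_j(y_j)$, where $\nu_j\ge0$, and $H_j(y_j)\ge0$ whenever $\nu_j>0$. Suppose that $(y_j,g_j)\to(y,g)$ along a subsequence. Then $y\in Z$, and there are $a,\nu\ge0$, not both zero, with*

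$$ag+\nu\nabla(P\circ T)(y)\in N_Y(y),\qquad\nu\,(P(T(y))-\alpha)=0.$$

**Proof.** Clearly $y\in\bigcap_jM_j=Z$. Passing to a further subsequence, assume $a_j=1/(1+\nu_j)\to a$. We have

$$a_jg_j-(1-a_j)\nabla h(y_j)=(1-a_j)\,j\,\nabla\Lambda(y_j).$$

For $y'\in Y$, convexity gives $\nabla\Lambda(y_j)^T(y'-y_j)\le-\Lambda(y_j)\le0$. Hence $ag-(1-a)\nabla h(y)\in N_Y(y)$.

If $h(y)=0$, then $P(T(y))=\alpha$ and $\nabla h(y)$ is a negative multiple of $\nabla(P\circ T)(y)$, so we are done.

Suppose $h(y)<0$. For large indices with $\nu_j>0$ we have $j\Lambda(y_j)\ge-h(y_j)>0$, and therefore

$$j\|\nabla\Lambda(y_j)\|\ge\frac{-h(y_j)}{\|y_j-y\|}\to\infty.$$

Since $g_j$ is bounded, $\nu_j\to0$. Thus $a=1$, and we take $\nu=0$. $\square$

**Theorem 3.6.** *Consider an $n$-player game of Section 2 in which*

1. *the payoffs satisfy Assumption 2.1,*
2. *each player $i$ falls under Case (A$_{\delta_i}$) or Case (B), with corresponding constant $p_i$,*
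3. *$\alpha_i\in(1/2,1)$ and $\alpha_i\ge p_i^3$ for every $i$.*

*Then every connected component of $\prod_iS^i_{\alpha_i}$ contains a first-order equilibrium. If all levels are regular, it is a quasi-Nash equilibrium.*

**Proof.** Fix a component $C^i$ of each $Z^i$, and apply Lemma 3.4 with $q=1$. Let $C^i_j$ be the component of $M^i_j$ containing $C^i$. It has the rational homology of a point, and so does the compact polyhedron $C_j=\prod_iC^i_j$. By the Lefschetz theorem, every continuous self-map of $C_j$ has a fixed point. Moreover $\bigcap_jC^i_j=C^i$, because a decreasing intersection of compact connected sets is connected.

For large $j$, convolve $u_i(\cdot,x^{-i})$ with a smooth probability density supported in the ball of radius $1/j$. Let $\tilde g^i_j(x)$ be the gradient of the result in $x^i$. The convolutions are concave in $x^i$ on a fixed neighbourhood of $X^i$, and they converge there uniformly, also uniformly in $x^{-i}\in X^{-i}$. Hence the continuous maps $\tilde g^i_j$ are uniformly bounded on $X$. Also, if $x_j\to x$ in $X$, every limit point of $\tilde g^i_j(x_j)$ lies in $\partial_iu_i(x)$.

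Let $\pi_i$ be the projection onto $Y^i$, and put

$$g^i_j(y)=DT_i(y^i)^T\,\tilde g^i_j\big(T_1(\pi_1y^1),\dots,T_n(\pi_ny^n)\big).$$

The nearest-point projection $\Pi^i_j$ onto the smooth compact domain $C^i_j$ is well defined and continuous near $C^i_j$. For small $s>0$, the map

$$y\mapsto\big(\Pi^i_j(y^i+s\,g^i_j(y))\big)_{i\in I}$$

is therefore a continuous self-map of $C_j$. Let $y_j$ be a fixed point. Then $g^i_j(y_j)=\nu^i_j\nabla H^i_j(y^i_j)$ with $\nu^i_j\ge0$, and $\nu^i_j=0$ unless $H^i_j(y^i_j)=\varepsilon^i_j$.

Choose a subsequence along which all $y^i_j$ and $g^i_j(y_j)$ converge. The limit of $y_j$ lies in $\prod_iC^i$, and Lemma 3.5 gives (2.1) for every player. At a regular level, $a_i=0$ is impossible. $\square$

For zero-sum games no bound on the levels is needed. The proof uses Ważewski's retraction principle [17].

**Proposition 3.7.** *Let $n=2$, let Assumption 2.1 hold, and let $u_2=-u_1$ be of class $C^2$. Then a first-order equilibrium exists for all $\alpha_1,\alpha_2\in(0,1)$ with non-empty feasible sets.*

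**Proof.** Use (3.3) with $T(y)=y$ and $L=1$. Fix $j$ and omit it from the notation. For $\kappa>0$ put

$$\Psi(x)=u_1(x)-\kappa\,\theta(H^1(x^1))+\kappa\,\theta(H^2(x^2)).$$

For large $\kappa$, the field $\nabla\Psi$ points strictly inwards along $\partial M^1\times M^2$ and strictly outwards along $M^1\times\partial M^2$.

Suppose that $\nabla\Psi$ has no zero in $M^1\times M^2$. Then every trajectory of $\dot x=\nabla\Psi(x)$ reaches $M^1\times\partial M^2$ in finite time. By transversality, the first hitting point depends continuously on the initial point. Fixing the initial $x^1$ and taking the second coordinate of the hitting point retracts $M^2$ onto its boundary. This is impossible for a compact manifold.

At a zero of $\nabla\Psi$ we have $\nabla_iu_i=\kappa\theta'(H^i)\nabla H^i$ for $i=1,2$. Now let $j\to\infty$ and apply Lemma 3.5. $\square$

## 4. Non-existence below the threshold

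Fix Case (A$_\delta$) or Case (B), with its constant $p$.

**Example 4.1.** Let $K\ge2$ and $1/2<\alpha<p^K$. Put $\bar t=F^{-1}(\alpha^{1/K})\in(0,t_0)$. Choose $\delta'\in[0,\delta]$ with

$$0<(\bar t-\delta')\,\eta(\bar t)<\gamma.\tag{4.1}$$

We can take $\delta'=\delta$ if $\bar t>\delta$, and $\delta'$ slightly below $\bar t$ otherwise. In Case (B), $\delta'=0$.

With $m=K$ and unit vectors $e_k$, define

$$\mu_k=-\delta'e_k,\qquad\Sigma_k=e_ke_k^T+\epsilon\,\mathrm{Id},\qquad b_k=\bar t\sqrt{1+K\epsilon}-\delta'.$$

For $\epsilon>0$ these rows satisfy the conditions of the chosen case, and $P(\mathbf 1)=\alpha$.

Let $y^\circ=T^{-1}(\mathbf 1)$ and $W_0=-\log(P\circ T)$. At $\epsilon=0$ we have $W_0=\sum_kw\big(\delta'+(\bar t-\delta')/x_k\big)$. Its Hessian is diagonal, and at $y^\circ$,

$$\frac{\partial W_0}{\partial y_k}=\lambda(\bar t)(\bar t-\delta')>0,\qquad\frac{\partial^2W_0}{\partial y_k^2}=\lambda(\bar t)(\bar t-\delta')\big[(\bar t-\delta')\eta(\bar t)-\gamma\big]<0.$$

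Fix $\epsilon>0$ so small that the gradient at $y^\circ$ stays positive and the Hessian stays negative definite. By permutation symmetry, the gradient is a multiple of $\mathbf 1$, and the Hessian is a multiple of the identity on $E=\mathbf 1^\perp$.

Write $y=y^\circ+v+z\mathbf 1$ with $v\in E$ and $z\in\mathbb R$. By the implicit function theorem, near $y^\circ$ the chance constraint reads

$$z\le\varphi(v),\qquad\varphi(v)=\kappa\|v\|^2+O(\|v\|^3),$$

with $\varphi$ smooth and $\kappa>0$. We also use the convex function

$$\chi(v)=\log\Big(\frac1K\sum_ke^{v_k}\Big)=\frac{\|v\|^2}{2K}+O(\|v\|^3),\qquad v\in E.$$

For small $r>0$ define

$$Y_r=\Big\{y\ \Big|\ z\ge\kappa r^2,\ \ z+\chi(v)\le\kappa r^2+\frac{2r^2}{K}\Big\},\qquad X_r=T(Y_r).\tag{4.2}$$

The set $Y_r$ is compact and convex. On it, $\|v\|\le(2+o(1))r$ and $z=O(r^2)$ as $r\to0$. The set $X_r$ lies in $\mathbb R^K_{++}$ and is convex in both cases, since in Case (B)

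$$X_r=\Big\{x\in\mathbb R^K_{++}\ \Big|\ \prod_kx_k\ge e^{K\kappa r^2},\ \ \sum_kx_k\le Ke^{\kappa r^2+2r^2/K}\Big\}.$$

**Theorem 4.2.** *Let $d\ge0$ be an integer and $\alpha\in(1/2,1)$. If $\alpha\ge p^{d+2}$, every feasible set in the chosen case has vanishing reduced rational Čech cohomology in all degrees at least $d$. If $\alpha<p^{d+2}$, some feasible set in this case, with $d+2$ rows and $d+2$ variables, is homotopy equivalent to the $d$-sphere.*

**Proof.** The first claim is Lemma 3.4. For the second, take Example 4.1 with $K=d+2$. Lowering $z$ to $\kappa r^2$ is a deformation retraction of $Z=Y_r\cap\{z\le\varphi(v)\}$ onto a copy of

$$\{v\in E\mid\varphi(v)\ge\kappa r^2,\ \chi(v)\le2r^2/K\}.$$

Near the origin, $\varphi$ and $\chi$ increase strictly along rays. So each ray meets this set in a segment whose endpoints have norms $(1+o(1))r$ and $(2+o(1))r$, uniformly in the ray. For small $r$, the set deformation retracts onto the sphere $\|v\|=3r/2$ in $E$, which has dimension $d$. $\square$

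**Remark 4.3.** For $d=0$ and $\alpha<p^2$, the feasible set above is disconnected, so it is not a continuous image of any convex set. Theorem 3.6 therefore covers games that no continuous change of variables or auxiliary variables can make convex.

We now put a game on the set obtained for $d=1$.

**Theorem 4.4.** *For every $\alpha_1\in(1/2,p^3)$ and every $\alpha_2\in(0,1)$, there is a two-player game such that*

1. *both players fall under the chosen case, with $m_1=m_2=3$, $K_1=3$ and $K_2=1$,*
2. *the feasible sets are non-empty, both levels are regular, and $S^2_{\alpha_2}$ is convex,*
3. *each payoff is affine in each player's strategy, and $u_i(\cdot,x^{-i})$ is strictly decreasing for every $x^{-i}\in X^{-i}$,*
4. *there is no first-order equilibrium, and hence no Nash or local Nash equilibrium.*

*With $X^1,X^2$ fixed, feasibility and property 4 persist under small perturbations of the levels, means, covariances and right-hand sides, and under $C^1$-small perturbations of the payoffs that preserve Assumption 2.1.*

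**Proof.** Give player 1 the data of Example 4.1 with $K=3$ and $\alpha=\alpha_1$. Let $X^1=X^2=X_r$. Give player 2 one standard normal row, with right-hand side so large that $P_2>\alpha_2$ on $X_r$. Define

$$Q=\mathrm{Id}-\tfrac13\mathbf 1\mathbf 1^T,\qquad R=\frac1{\sqrt3}\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},$$

$$u_1(x)=-\mathbf 1^Tx^1+r^{-1/2}(x^1)^TQx^2,\qquad u_2(x)=-\mathbf 1^Tx^2+r^{-1/2}(x^2)^TRx^1.$$

Thus player 1 has a coordination payoff and player 2 has a rock–paper–scissors payoff. Both matrices annihilate $\mathbf 1$. On the plane $E$, $Q$ is the identity and $R$ is a rotation through a right angle.

Let $(v^i,z^i)$ be the coordinates of player $i$. On $X_r$ we have $x^i=\mathbf 1+v^i+O(r^2)$ and $DT=\mathrm{Id}+O(r)$. The players' own payoff gradients in the variables $y$ are therefore

$$g^1=-\mathbf 1+r^{-1/2}v^2+O(r),\qquad g^2=-\mathbf 1+r^{-1/2}Rv^1+O(r).\tag{4.3}$$

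All their entries are negative for small $r$. Since $DT$ is a positive diagonal matrix, 3 follows.

*The conditions of one player.* Suppose that (2.1) holds for a player, and omit the index. The constraints (4.2) satisfy Slater's condition, so their active gradients generate $N_{Y_r}$. Let $\nu',\nu''\ge0$ be their multipliers. After a positive rescaling of $\nu$, (2.1) becomes

$$a\,\mathbf 1^Tg=\nu-\nu'+\nu'',\qquad a\,Qg=-\nu\nabla\varphi(v)+\nu''\nabla\chi(v),\tag{4.4}$$

with complementary slackness. For player 2, $\nu=0$.

Since $\mathbf 1^Tg<0$ and $(a,\nu)\ne0$, the first equation gives $\nu'>0$. Hence $z=\kappa r^2$. Now $\nu>0$ forces $\|v\|=(1+o(1))r$, whereas $\nu''>0$ forces $\|v\|=(2+o(1))r$. At most one of these two multipliers is therefore positive.

If $a=0$, then $\nu>0$, and (4.4) gives $\nabla\varphi(v)=0$. This contradicts $\nabla\varphi(v)=2\kappa v+O(r^2)$. Thus $a>0$, which also proves regularity and completes 2. Since moreover $\nabla\chi(v)=v/3+O(r^2)$, the second equation of (4.4) yields:

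$(*)$ *If $Qg\ne0$, then $\|v\|\ge r/2$, and the lines spanned by $Qg$ and $v$ make an angle $O(r)$.*

*The two players together.* Suppose that a first-order equilibrium exists. Feasibility for player 1 gives $\|v^1\|\ge r/2$. By (4.3), $Qg^2$ is non-zero and makes an angle $O(r^{1/2})$ with $Rv^1$. By $(*)$, $\|v^2\|\ge r/2$, and the lines spanned by $v^1$ and $v^2$ make an angle $\pi/2-O(r^{1/2})$.

Again by (4.3), $Qg^1$ is non-zero and makes an angle $O(r^{1/2})$ with $v^2$. By $(*)$, the same two lines make an angle $O(r^{1/2})$. All estimates are uniform over the feasible profiles, so this is a contradiction for small $r$. This proves 4.

*Perturbations.* Fix such an $r$. Both players have points of $X_r$ at which the chance constraint holds strictly, so feasibility persists. Suppose that a sequence of perturbed games converging to this one had first-order equilibria. Normalize $a_i+\nu_i=1$ and pass to a convergent subsequence. Since the normal cone map has a closed graph, the limit satisfies (2.1), contrary to 4. $\square$

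**Corollary 4.5.** *Fix Case (A$_\delta$) or Case (B), and let $\alpha\in(1/2,1)$. Every game in this case that satisfies Assumption 2.1 and has all levels in $[\alpha,1)$ has a first-order equilibrium if and only if $\alpha\ge p^3$. The same equivalence holds if the payoffs are required to be non-increasing in the player's own strategy.*

**Proof.** Combine Theorems 3.6 and 4.4. $\square$

**Remark 4.6.** In Case (B), the games of Theorem 4.4 satisfy every hypothesis of [13, Theorem 3.14] except the bound on the levels. That theorem therefore cannot be extended to any level between $1/2$ and $p^3\approx0.5111$, even for first-order equilibria. In Case (A$_\delta$) we have $p>F(\delta)$, so $p^3\to1$ as $\delta\to\infty$. Hence no level below one guarantees a first-order equilibrium for all normal data.

## Appendix. Proof of Lemma 3.1

**Step 1: $\eta$ is convex on $[0,\infty)$.** This is classical [15], and we include the short argument. We have $\eta''=\lambda(\eta^2-\eta')$ and

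$$\big(F\,(\eta^2-\eta')\big)'=2F\eta\eta'>0.$$

At $t=0$, $\eta^2-\eta'=4/\pi-1>0$. Hence $\eta''>0$. It follows that $(t-\delta)\eta(t)$ is increasing and convex for $t\ge\delta$.

**Step 2: $2w_0<w(\delta)$.** In Case (B), $\lambda\le\lambda(0)<0.8$ gives $0.6\,\eta(0.6)<1$. So $p>F(0.6)>0.72$, and $p^2>1/2=F(0)$.

In Case (A$_\delta$), the relation $\lambda'=-\lambda\eta$ and the monotonicity of $\eta$ give $w(t)=\int_t^\infty\lambda\le\lambda(t)/\eta(t)$. Thus $-(\log w)'\ge\eta$. Using $\eta'<1$ and $(t_0-\delta)^2\le(t_0-\delta)\eta(t_0)=2$, we obtain

$$\log\frac{w(\delta)}{w_0}\ge\int_\delta^{t_0}\eta\ge(t_0-\delta)\eta(t_0)-\frac{(t_0-\delta)^2}2\ge1>\log2.$$

This proves the first claim of the lemma.

**Step 3: two rows.** For $0\le s<w_0$, define $t_-\le t_0\le t_+$ by $w(t_-)=w_0+s$ and $w(t_+)=w_0-s$. By Step 2, $t_->\delta$. We claim that

$$c(t_-)+c(t_+)\ge0.\tag{A.1}$$

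Write $c=BD$, where

$$B(t)=\frac1{(t-\delta)^\gamma\lambda(t)},\qquad D(t)=(t-\delta)^{\gamma-1}\big[(t-\delta)\eta(t)-\gamma\big].$$

Since $w$ is convex and decreasing, $(t_-+t_+)/2\ge t_0$. By Step 1, the values of the bracket at $t_-$ and $t_+$ have a non-negative sum. As $\gamma\ge1$, we get $D(t_+)\ge|D(t_-)|$.

Put $\Delta(s)=\log B(t_+)-\log B(t_-)$. From $(\log B)'=\lambda c$ and $dt_\pm/ds=\pm1/\lambda(t_\pm)$ we obtain

$$\Delta'=c(t_+)+c(t_-)\ge|D(t_-)|\,\big(B(t_+)-B(t_-)\big)=|c(t_-)|\,(e^\Delta-1)\ge|c(t_-)|\,\Delta.$$

Since $\Delta(0)=0$, an integrating factor gives $\Delta\ge0$. Hence $\Delta'\ge0$, which is (A.1).

**Step 4: $wc$ is increasing on $[t_0,\infty)$.** We have

$$wc=\frac{w\eta}{\lambda}\Big(1-\frac{\gamma}{(t-\delta)\eta}\Big).$$

The second factor is non-negative and increasing on this interval, so it suffices to show that $w\eta/\lambda$ is increasing. Put

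$$f=1+t\eta=\eta^2+\eta',\qquad\Theta=\lambda\eta\,(f+2)=(1-\eta')(f+2).$$

Using $(\lambda\eta)'=\lambda(\eta'-\eta^2)$ and $\eta f'=\eta^2+(f-1)\eta'$, we find

$$\Theta'=\lambda\big[\eta'(3f+2)-f(f+1)\big],\qquad\Big(w-\frac{\lambda\eta}f\Big)'=\frac{\lambda(\Theta-2)}{f^2}.$$

At a point where $\Theta=2$ we have $\eta'=f/(f+2)$, and so $\Theta'=-\lambda f^3/(f+2)<0$. Since $\Theta(0)=6/\pi<2$, it follows that $\Theta<2$ on $[0,\infty)$. Thus $w-\lambda\eta/f$ is decreasing. It tends to $0$ at infinity, so it is positive. Therefore

$$\Big(\frac{w\eta}\lambda\Big)'=\frac f\lambda\Big(w-\frac{\lambda\eta}f\Big)>0.$$

**Step 5: conclusion.** The inequality of the lemma is trivial if $K=1$ or if all $t_k\ge t_0$. Otherwise suppose $t_1<t_0$. Define $t_+>t_0$ by $w(t_+)=2w_0-w(t_1)$. Then $\sum_{k\ge2}w(t_k)\le w(t_+)$, so $t_k\ge t_+$ for $k\ge2$. By Step 4,

$$\sum_{k\ge2}\frac1{c(t_k)}\le\sum_{k\ge2}\frac{w(t_k)}{w(t_+)c(t_+)}\le\frac1{c(t_+)}.$$

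The Cauchy–Schwarz inequality and (A.1) now give

$$\sum_{k\ge2}c(t_k)\xi_k^2\ge c(t_+)\Big(\sum_{k\ge2}\xi_k\Big)^2=c(t_+)\xi_1^2\ge-c(t_1)\xi_1^2.\qquad\square$$

## References

[1] A. Andreotti, T. Frankel, The Lefschetz theorem on hyperplane sections, Ann. of Math. 69 (1959) 713–717.

[2] B. Cornet, Euler characteristic and fixed-point theorems, Positivity 6 (2002) 243–260.

[3] G. Debreu, T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Program. 24 (1982) 1–38.

[4] M. Gromov, Sign and geometric meaning of curvature, Rend. Sem. Mat. Fis. Milano 61 (1991) 9–123.

[5] R. Henrion, On the connectedness of probabilistic constraint sets, J. Optim. Theory Appl. 112 (2002) 657–663.

[6] R. Henrion, C. Strugarek, Convexity of chance constraints with independent random variables, Comput. Optim. Appl. 41 (2008) 263–276.

[7] Y. Laguel, W. van Ackooij, J. Malick, G. Matiussi Ramalho, On the convexity of level-sets of probability functions, J. Convex Anal. 29 (2022) 411–442.

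[8] J. Milnor, Morse Theory, Princeton University Press, 1963.

[9] M. Minoux, R. Zorgati, Convexity of Gaussian chance constraints and of related probability maximization problems, Comput. Statist. 31 (2016) 387–408.

[10] J.F. Nash, Equilibrium points in n-person games, Proc. Natl. Acad. Sci. 36 (1950) 48–49.

[11] H.N. Nguyen, A. Lisser, V.V. Singh, Random games under elliptically distributed dependent joint chance constraints, J. Optim. Theory Appl. 195 (2022) 249–264.

[12] J.-S. Pang, G. Scutari, Nonconvex games with side constraints, SIAM J. Optim. 21 (2011) 1491–1522.

[13] S. Peng, V.V. Singh, A. Lisser, General sum games with joint chance constraints, Oper. Res. Lett. 46 (2018) 482–486.

[14] S. Peng, N. Yadav, A. Lisser, V.V. Singh, Chance-constrained games with mixture distributions, Math. Methods Oper. Res. 94 (2021) 71–97.

[15] M.R. Sampford, Some inequalities on Mill's ratio and related functions, Ann. Math. Statist. 24 (1953) 130–132.

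[16] A. Simsek, A. Ozdaglar, D. Acemoglu, Generalized Poincaré–Hopf theorem for compact nonsmooth regions, Math. Oper. Res. 32 (2007) 193–214.

[17] T. Ważewski, Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires, Ann. Soc. Polon. Math. 20 (1947) 279–313.

[18] H. Zhang, A. Lisser, Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables, arXiv:2503.24153, 2025.
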